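# Worst-Case Ratios of Path-Matching Relaxations for the Split Delivery Vehicle Routing Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bianchessi and Irnich solve the Split Delivery Vehicle Routing Problem with Time Windows (SDVRPTW) through a two-index relaxation. They strengthen it with path-matching constraints, which coordinate the routes meeting at one customer. We determine how far the integer optimum of this relaxation can fall below the true optimum, and how much can be gained by coordinating more customers. Throughout, the triangle inequality holds and the fleet is unlimited.

With all variants of their valid inequalities, but before feasibility cuts are added, the worst-case ratio is $\Theta(n)$ for $n$ customers. Requiring the arcs between customers to form a forest lowers it to exactly $2$. If we also add every valid cut on the neighborhood of $k$ split customers, the ratio is exactly $5/3$ for each $k\ge3$. Thus three customers achieve all that any fixed number can. The ratio remains $5/3$ after adding all inequalities that are valid for the time windows alone or for the capacities alone. For forest solutions that visit each customer at most $\Delta\ge2$ times, the cuts on $k$ split customers give the ratio $1+(1+o(1))/\log_3(k/\Delta)$ as $k/\Delta\to\infty$.

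*Key words:* Vehicle routing, split delivery, time windows, valid inequalities, worst-case analysis

## 1. Introduction

When several vehicles may visit a customer, the total flow on the arcs no longer determines the routes. The standard two-index models for split delivery routing are therefore relaxations: an integer solution may let vehicles exchange load or time where they meet.

Such relaxations nevertheless support successful exact algorithms. For the problem without time windows, Belenguer *et al.* (2000) used one to compute lower bounds, and Archetti *et al.* (2014) combined one with a feasibility check. Ozbaygin *et al.* (2018) removed load exchanges by extending the model locally. Later branch-and-cut algorithms are due to Gouveia *et al.* (2023) and Gamst *et al.* (2024). Munari and Savelsbergh (2022) gave exact compact models with additional variables, with and without time windows. The main alternative is branch-and-price-and-cut (Desaulniers, 2010; Balster *et al.*, 2023).

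For the *Split Delivery Vehicle Routing Problem with Time Windows* (SDVRPTW), Bianchessi and Irnich (2019) introduced *path-matching constraints*. These require that the paths entering a customer can be paired feasibly with those leaving it. Infeasible integer solutions that survive are detected by solving a further integer program and are then removed by feasibility cuts. This raises two questions. How much of the optimal value can be left to this last step? And does that part become small if path matching is extended from one customer to several?

We know of no earlier worst-case analysis of these relaxations. The closest result is that of Archetti *et al.* (2006), who showed that forbidding split deliveries at most doubles the cost. It concerns a restriction of the problem, but we reuse its idea of charging out-and-back trips to routes. For bounded numbers of visits, we also adapt two devices from the work of Dvořák and Sereni (2020) on breaking graphs into small components. One is random layering, which goes back to Baker (1994). The other is a tree with geometrically decreasing weights.

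In this paper, we answer both questions, assuming the triangle inequality and an unlimited fleet. The table gives the worst-case ratio of the true optimum to the cost of an integer solution of the relaxation. "Cuts with $k$ centers" stands for all valid cuts, of any form, on the neighborhood of at most $k$ split customers (Definition 3.1).

| Relaxation | Worst-case ratio |
|---|---|
| Model of Bianchessi and Irnich, with all variants of its valid inequalities and no feasibility cuts | $\Theta(n)$ |
| plus forest constraints | $2$ |
| plus forest constraints and cuts with $2$ centers | between $5/3$ and $7/4$ |
| plus forest constraints and cuts with $k\ge3$ centers | $5/3$ |
| the same, with at most $\Delta\ge2$ visits per customer, as $k/\Delta\to\infty$ | $1+(1+o(1))/\log_3(k/\Delta)$ |

Section 2 states the problem. Section 3 defines the relaxations and gives the main theorem. The upper bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

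## 2. Problem Definition

Let $N=\{1,\dots,n\}$ be the customers, and let $0$ and $n+1$ be the start and end copies of the depot. The demands $d_i$ and the vehicle capacity $Q$ are positive integers. Vertex $i$ has a time window $[e_i,l_i]$ for the start of service, and waiting is allowed. Costs $c_{ij}$ and travel times $t_{ij}$, which include the service time at $i$, are nonnegative and satisfy the triangle inequality. Arc $(i,j)$ exists if $e_i+t_{ij}\le l_j$.

Windows are *reduced*, meaning that $e_i\ge e_0+t_{0i}$ and $l_i\le l_{n+1}-t_{i,n+1}$. Hence adding depot arcs at the ends of a time-feasible path keeps it time-feasible.

The task is to meet all demands at minimum cost, using any number of time-feasible routes from $0$ to $n+1$ that each deliver at most $Q$. We write $\mathrm{OPT}$ for the minimum and $r_i=c_{0i}+c_{i,n+1}$ for the cost of an out-and-back trip to $i$. Some optimal solution has the following properties (Dror and Trudeau, 1990; see Desaulniers, 2010, for time windows).

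**Property 1.** No route visits a customer twice.

**Property 2.** Every visit delivers a positive integer quantity.

**Property 3.** The bipartite incidence graph of routes and customers has no cycle.

To see this, take an optimal solution with integer deliveries and fewest visits. Repeated and empty visits can be shortcut, and shifting quantities around a cycle would create an empty visit.

Let $x_{ij}$ count the traversals of arc $(i,j)$, let $x(E)=\sum_{a\in E}x_a$, and let $A(S)$ be the set of arcs inside $S$. Property 3 implies the *forest constraints*

$$x(A(S))\le |S|-1\qquad \varnothing\ne S\subseteq N. \tag{1}$$

Indeed, if $R$ routes meet $S$, they make at most $|S|+R-1$ visits there, and each route uses fewer arcs in $S$ than it makes visits.

From now on, a *solution* is a feasible one with Properties 1 and 2 and with $x_{ij}+x_{ji}\le1$ for all $i,j\in N$. We write $\mathcal P$ for the set of arc-flow vectors of solutions.

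## 3. Relaxed Formulations

### 3.1. Compact Formulation and Valid Inequalities

Let $\Gamma^+(S)$ and $\Gamma^-(S)$ be the arcs leaving and entering $S$. The model of Bianchessi and Irnich (2019), including its static, connectivity and 2-path cuts, minimizes $c(x)=\sum c_{ij}x_{ij}$ over integer $x\ge0$ and continuous $T$ subject to

$$
\begin{aligned}
&x(\Gamma^-(i))=x(\Gamma^+(i))=z_i && i\in N &&\text{(2a)}\\
&x(\Gamma^+(S))\ge\lceil d(S)/Q\rceil && S\subseteq N &&\text{(2b)}\\
&e_ix_{0i}+\sum_{h\in N}(T_{hi}+t_{hi}x_{hi})\le\sum_{j\in N}T_{ij}+l_ix_{i,n+1} && i\in N &&\text{(2c)}\\
&e_ix_{ij}\le T_{ij}\le l_ix_{ij} && i,j\in N &&\text{(2d)}\\
&x_{ij}+x_{ji}\le1 && i,j\in N &&\text{(2e)}\\
&x(\Gamma^+(S))\ge z_u && u\in S\subseteq N &&\text{(2f)}\\
&x(\Gamma^+(S))\ge2 && \text{if one vehicle cannot serve } S. &&\text{(2g)}
\end{aligned}
$$

Variables of missing arcs are zero.

Two further classes of inequalities refer to *almost-elementary* paths, whose vertices are distinct except that the two ends may coincide. The *minimum load* of such a path is the demand of its internal vertices, plus $\alpha$ for each end that is a customer. The path is *infeasible* if it is a cycle, violates the time windows, or has minimum load above $Q$. Bianchessi and Irnich take $\alpha=1$ for integer data and $\alpha=0$ otherwise. Both variants are valid here, and **we include both**.

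For a path $P$, put

$$\chi(P)=\sum_{(g,h)\in P\cap A(N)}x_{gh}-\sum_{v\text{ internal to }P}z_v+(\text{number of depot ends of }P).$$

For integer $x$ we have $\chi(P)\le1$. Equality holds exactly when all customer arcs of $P$ are used and all its internal vertices are visited once. The *infeasible-path constraints*, adapted from Ascheuer *et al.* (2000), are

$$\chi(P)\le0\qquad\text{for infeasible }P\text{ with at least three arcs}. \tag{3}$$

A *stretched star* with center $i\in N$ consists of $p\ge1$ in-paths ending at $i$ and $p$ out-paths starting at $i$. No two of them share an internal vertex or, as is implicit in the original validity proof, a customer arc. Every concatenation of an in-path and an out-path must be almost-elementary. The two paths are *compatible* if their concatenation is not infeasible, where $i$ contributes $\alpha$ instead of $d_i$ to the minimum load.

Copies of the *short* path $(0,i)$ or of the short path $(i,n+1)$ may occur in the star, but not of both. A short path must be compatible with every path on the other side.

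If $n_M$ is the size of a maximum matching of compatible pairs, the *path-matching constraint* of the star is

$$\sum_{P\text{ in the star}}\chi(P)-z_i\le n_M. \tag{4}$$

Let $\mathcal B$ be the set of integer vectors $x\ge0$ that satisfy (2)–(4) for some $T$. Bianchessi and Irnich show that $\mathcal P\subseteq\mathcal B$. Let $\mathcal F$ be the set of $x\in\mathcal B$ that also satisfy (1).

### 3.2. Cuts with Several Centers

Fix an integer $x$ satisfying (2a) and (2b). A customer $v$ is *split* if $z_v\ge2$. The arcs of $x$, counted with multiplicity, decompose uniquely into *segments*. These are paths whose internal vertices are non-split customers and whose ends are split customers or depot copies.

For a set $U$ of split customers, let $N[U]$ consist of $U$ and the internal vertices of all segments with an end in $U$.

**Definition 3.1.** *The vector $x$ is* feasible around $U$ *if some $x'\in\mathcal P$ agrees with $x$ on all arcs incident to $N[U]$. The sets $\mathcal B_k$ and $\mathcal F_k$ consist of the vectors in $\mathcal B$ and $\mathcal F$, respectively, that are feasible around every set of at most $k$ split customers.*

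If $x$ is feasible around $U$, then no valid constraint on these arcs cuts it off, whether linear or not. Otherwise, the constraint that forbids their current values does. Thus $\mathcal F_k$ is the strongest relaxation obtainable from $\mathcal F$ by cuts with $k$ centers. It contains an optimal solution, by Properties 1–3.

**Lemma 3.2.** *Let $k\ge1$, and let the integer vector $x\ge0$ satisfy (2a)–(2f). Suppose that every segment has a split end and that $x$ is feasible around every set of at most $k$ split customers. Then $x\in\mathcal B_k$.*

*Proof.* Feasibility around a split end shows that each segment lies on a route of a solution that visits its internal vertices only once.

If $x(\Gamma^+(S))=1$, then (2f) makes all customers in $S$ non-split. They are consecutive on one segment, so one vehicle can serve them. This gives (2g).

If $P$ has at least three arcs and $\chi(P)=1$, its customer arcs lie on one segment, hence on such a route. Reduced windows and Properties 1 and 2 show that $P$ is not infeasible. This gives (3).

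For (4), take a star with center $i$ and $\sigma$ short paths. Choose a split customer $v$ with $i\in N[\{v\}]$, and a solution agreeing with $x$ around $v$. Call a non-short path of the star *active* if $\chi(P)=1$, and suppose that $a$ in-paths and $b$ out-paths are active.

The active in-paths lie on different routes through $i$, and so do the active out-paths. Hence at least $a+b-z_i$ routes contain one of each, and these pairs are compatible. The short paths extend this matching by $\sigma$ pairs. Therefore $n_M\ge a+b+\sigma-z_i$, which implies (4). □

### 3.3. Main Result

For a relaxation $\mathcal X$, let $\rho(\mathcal X)$ be the least $\rho$ such that $\mathrm{OPT}\le\rho\,c(x)$ for all instances and all $x\in\mathcal X$. Let $\mathcal F_{k,\Delta}$ be the set of $x\in\mathcal F_k$ with $z_i\le\Delta$ for all $i$.

**Theorem 3.3.** *Assume the triangle inequality and an unlimited fleet, and include (3) and (4) for both values of $\alpha$.*

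*(a) Every $x\in\mathcal B$ satisfies $\mathrm{OPT}\le n\,c(x)$. For odd $n\ge3$ and $k\ge1$, some instance with $n$ customers has an $x\in\mathcal B_k$ with $\mathrm{OPT}/c(x)\ge\frac12\lfloor\frac{n-1}{k+2}\rfloor$. For $k=1$, this bound improves to $(n-1)/4$.*

*(b) $\rho(\mathcal F)=\rho(\mathcal F_1)=2$.*

*(c) $\rho(\mathcal F_k)=5/3$ for every $k\ge3$, and $5/3\le\rho(\mathcal F_2)\le7/4$.*

*(d) Uniformly in $\Delta\ge2$, as $k/\Delta\to\infty$,*
$$\rho(\mathcal F_{k,\Delta})=1+\frac{1+o(1)}{\log_3(k/\Delta)}.$$

*The upper bounds allow asymmetric costs. The lower bounds hold with symmetric costs and with travel time equal to cost plus service time.*

## 4. Upper Bounds

**Proposition 4.1.** *Every $x\in\mathcal B$ satisfies $\mathrm{OPT}\le n\,c(x)$.*

*Proof.* Fix $u\in N$. By (2f) and the max-flow min-cut theorem, $x$ contains a flow of value $z_u$ from $u$ to $n+1$. By (2a), the remainder contains a flow of value $z_u$ from $0$ to $u$. Thus $z_ur_u\le c(x)$. By (2b), $z_u$ out-and-back trips suffice to serve $u$. Now sum over $u$. □

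For the rest of this section, let $x\in\mathcal F$. We cut $x$ into pieces that are feasible separately and connect the loose ends to the depot.

### 4.1. Repairing an Integer Solution

A *plan* for a set $U$ of split customers arranges the segments with an end in $U$ into time-feasible paths, using each segment once. The internal vertices of these paths lie in $N[U]$ and their ends do not. Each path delivers at most $Q$ in total, and together the paths meet all demands in $N[U]$. Zero deliveries are allowed.

**Lemma 4.2.** *(i) If $x$ is feasible around $U$, then $U$ has a plan.*

*(ii) Every segment is time-feasible and has internal demand at most $Q$.*

*(iii) Every single split customer has a plan.*

*Proof.* (i) On each route of the agreeing solution, take the maximal runs of vertices in $N[U]$ and extend them by one vertex at both ends.

(ii) The demand bound is (2b) for the set of internal vertices. A segment with one arc is time-feasible because the arc exists, and a segment with at least three arcs is time-feasible by (3). For two arcs, use reduced windows if one end is the depot. Otherwise use (4) with $p=1$, centered at the internal vertex.

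(iii) Consider the $z_v$ segments entering a split customer $v$ and the $z_v$ segments leaving it, with compatibility defined by $\alpha=0$. By (1), all concatenations are elementary. By (ii), short paths are compatible with everything.

Suppose there is no perfect matching of compatible pairs. By König's theorem, there are sets $I$ of entering and $J$ of leaving segments with $|I|+|J|>z_v$ and no compatible pair between them. Both sets are nonempty, so neither contains a short path. Pad the smaller set with $\sigma=\big||I|-|J|\big|$ short paths. The result is a stretched star with $n_M=\sigma$, and (4) gives $|I|+|J|\le z_v$, a contradiction.

A perfect matching yields $z_v$ time-feasible paths that can serve their non-split customers. Since $x(\Gamma^+(N[\{v\}]))=z_v$, constraint (2b) shows that their remaining capacity suffices for $v$. □

A *link* is a segment with two split ends. By (1), the split customers and the links form a forest $\mathcal L$, in which $v$ has degree at most $2z_v$.

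**Lemma 4.3.** *Let $C$ be a set of links such that every component of $\mathcal L-C$ has a plan. Then*
$$\mathrm{OPT}\le c(x)+\sum_{uw\in C}\min\{r_u,r_w\}.$$

*Proof.* Take all these plans. Add the depot-to-depot segments, which are feasible routes by Lemma 4.2(ii). Every segment now occurs once, except that a link in $C$ from $u$ to $w$ occurs twice. It ends a path $P$ in the plan containing $u$, and it begins a path $P'$ in the plan containing $w$. Both copies serve its internal customers in full.

If $r_u\le r_w$, replace the link in $P$ by $(u,n+1)$ and put $(0,u)$ in front of $P'$. Otherwise, append $(w,n+1)$ to $P$ and replace the link in $P'$ by $(0,w)$. No load increases, and time feasibility is preserved because windows are reduced. After all links in $C$ have been treated, the paths are feasible routes that meet all demands and have the stated cost. □

**Lemma 4.4.** $\sum_{v\in N}(z_v-1)r_v\le c(x)$.

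*Proof.* By (1), the support of $x$ is acyclic, so $x$ decomposes into paths from $0$ to $n+1$. Root each tree formed by the customer arcs. Every path has a unique customer closest to the root, its *top*. At most one path through $v$ uses the arc between $v$ and its parent. Hence at least $z_v-1$ paths have top $v$, and each of them costs at least $r_v$. □

### 4.2. Choice of the Links

Root every tree of $\mathcal L$ at a vertex of degree at most one. Then each $v$ has at most $2z_v-1$ children.

**Proposition 4.5.** $\rho(\mathcal F)\le2$, $\rho(\mathcal F_2)\le7/4$, *and* $\rho(\mathcal F_3)\le5/3$.

*Proof.* For $\mathcal F$, put all links into $C$ and charge each to its child end. Lemmas 4.2(iii), 4.3 and 4.4 give the bound $2$.

Now let $(k,\gamma)$ be $(2,\frac14)$ or $(3,\frac13)$, and let $x\in\mathcal F_k$. Call a split customer $v$ *small* if $z_v=2$ and *large* otherwise. Working down from the roots, we randomly declare some small customers *followers*. All other split customers, including the roots, are *leaders*. We maintain that the probability $\pi_v$ of $v$ being a follower is at most $\gamma$. Put

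$$g_v=\min\Big\{\gamma,\ \frac{(k-1)(1-\pi_v)}{2z_v-1}\Big\}.$$

If $v$ is a follower, all its children are leaders. If $v$ is a leader, it selects at most $k-1$ of its small children as followers, each with probability $g_v/(1-\pi_v)$. This is possible because that probability is at most $(k-1)/(2z_v-1)$. Thus $\pi_w=g_v\le\gamma$ for every small child $w$. If $v$ is small, then $g_v=\gamma$, because $(k-1)(1-\gamma)/3\ge\gamma$.

Let $C$ consist of the links between leaders and their parents. The components of $\mathcal L-C$ have at most $k$ vertices, so they have plans.

A link between $v$ and a large child $w$ costs at most $r_w$. A link between $v$ and a small child $w$ has expected cost
$$(1-g_v)\min\{r_v,r_w\}\le(1-\gamma)r_w+(\gamma-g_v)r_v.$$
In the sum of these bounds, the coefficient of $r_v$ is at most $1-\gamma$ if $v$ is small. If $v$ is large, then $\pi_v=0$, and the coefficient is at most
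$$1+\max\{0,(2z_v-1)\gamma-(k-1)\}\le(1-\gamma)(z_v-1).$$
The last inequality follows from $1\le2(1-\gamma)$ and $(3z_v-2)\gamma\le z_v+k-3$, both of which hold for the two choices of $(k,\gamma)$.

By Lemma 4.4, the expected cost of $C$ is at most $(1-\gamma)c(x)$. Lemma 4.3 gives $\mathrm{OPT}\le(2-\gamma)c(x)$. □

**Proposition 4.6.** *For $k\ge\Delta\ge2$ and $h=1+\lfloor\log_3(k/\Delta)\rfloor$, we have $\rho(\mathcal F_{k,\Delta})\le1+1/h$.*

*Proof.* Give $v$ the weight $z_v-1$, and let $\varphi(v)$ be the weight of the path from the root to $v$, including both ends. Choose a residue modulo $h$ uniformly at random. Put the link between $v$ and its child $w$ into $C$ if the interval $(\varphi(v),\varphi(w)]$ contains an integer with this residue. This has probability at most $(z_w-1)/h$. By Lemma 4.4, the expected cost of $C$ is at most $c(x)/h$.

We claim that a subtree in which all downward paths have weight at most $j$ has at most $(3^j-1)/2$ vertices. For $j=0$, the subtree is empty. Otherwise, if its root has weight $a\ge1$, the root has at most $2a+1\le3^a$ children. By induction, the size is at most
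$$1+(2a+1)\frac{3^{j-a}-1}{2}\le1+\frac{3^j-3}{2}=\frac{3^j-1}{2}.$$

In a component of $\mathcal L-C$, downward paths that avoid the top vertex have weight at most $h-1$. The component therefore has at most $1+\Delta(3^{h-1}-1)\le k$ vertices, and Lemma 4.3 applies. □

## 5. Worst-Case Instances

In Sections 5.1–5.3, costs are symmetric distances between locations, and several customers may share a location. All customers lie within distance $1/2$ of the depot. Travel times are $t_{ij}=s_i+c_{ij}$, where $s_i$ is the service time and $s_0=0$. We use three types of customers.

| Type | Time window | Service time |
|---|---|---|
| urgent | $[-1,-1]$ | $3$ |
| regular | $[0,1]$ | $0$ |
| free | $[-H,H]$ | $0$ |

Here $H\ge2$, and the depot window is $[-H-1,H+1]$. Shifting all times by a constant makes them nonnegative and does not affect (2).

A route containing an urgent customer cannot contain a second urgent customer or any regular one. Conversely, two kinds of routes are time-feasible:

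- routes consisting of one urgent customer and free customers at the same location;
- routes without urgent customers whose length from first to last customer is at most $1$.

Constraints (2a) and (2e) will be evident in each construction. By Lemma 3.2, it remains to check (2b)–(2d), (2f) and feasibility around small sets.

### 5.1. Linear Ratio without Forest Constraints

**Proposition 5.1.** *Let $L,k\ge1$ and $g=\lceil(k+1)/2\rceil$. Some instance with $2L+1$ customers has an $x\in\mathcal B_k$ with $c(x)=2$ and $\mathrm{OPT}\ge\lfloor L/g\rfloor$.*

*Proof.* Place all customers at one location at distance $1/2$. Customers $v_0,\dots,v_L$ are free and have demand $4$. Customers $a_1,\dots,a_L$ have demand $1$. Customer $a_i$ is urgent if $g$ divides $i$ and free otherwise. Let $Q=d(N)$ and $H=3L$. Let $x$ be the sum of the two paths
$$(0,v_0,v_1,\dots,v_L,n+1)\quad\text{and}\quad(0,v_0,a_1,v_1,\dots,a_L,v_L,n+1).$$
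Then $c(x)=2$, and (2b) and (2f) hold. Each urgent customer needs its own route, so $\mathrm{OPT}\ge\lfloor L/g\rfloor$.

Set $T=-1$ on both arcs at $a_i$, and set $T_{v_{i-1}v_i}=3i$. Then (2d) holds, and so does (2c) at $a_i$. At $v_i$ with $0<i<L$, the left side of (2c) is at most $3i+2$ and the right side equals $3i+2$. At $v_0$ and $v_L$, it follows from $-2H\le2$ and $3L+2\le2H$.

Let $|U|\le k$, and consider a maximal interval $v_i,\dots,v_j$ in $U$. Its segments form two paths from $v_{i-1}$ to $v_{j+1}$, where a missing end is replaced by the depot. They contain at most $k+1\le2g$ consecutive customers $a_\ell$, so at most two urgent ones. Since the paths can be switched at each of $v_i,\dots,v_j$, we can put these on different paths.

Complete all these paths by depot arcs and let them serve $N[U]$ fully. A customer $v_\ell\notin U$ is visited at most four times and receives one unit per visit. Serve all remaining demand by out-and-back trips. This solution agrees with $x$ around $U$. □

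Since $2g\le k+2$, with $g=1$ for $k=1$, Propositions 4.1 and 5.1 prove Theorem 3.3(a).

### 5.2. Ratio 2 for One Center

**Proposition 5.2.** *For every even $h\ge2$, some instance has an $x\in\mathcal F_1$ with $c(x)=h+1$ and $\mathrm{OPT}\ge2h$. Moreover, $z_i=\lceil d_i/Q\rceil$ for all $i$.*

*Proof.* Again place all customers at one location at distance $1/2$. Let $Q=3h$ and $H=4h$. There are free customers $v_1,\dots,v_h$ of demand $Q+1$. Each $v_i$ has two urgent companions $a_i,a_i'$ of demand $1$. The vector $x$ consists of:

- the paths $(0,a_i,v_i)$ and $(0,a_i',v_i)$ for odd $i$;
- the paths $(v_i,a_i,n+1)$ and $(v_i,a_i',n+1)$ for even $i$;
- for $i<h$, an arc between $v_i$ and $v_{i+1}$, directed from the odd to the even index;
- the arcs $(v_1,n+1)$ and $(0,v_h)$.

It satisfies (1) and costs $h+1$. The urgent customers force $\mathrm{OPT}\ge2h$.

If $S\ne\varnothing$ contains $j$ free customers, then (1) and (2a) give $x(\Gamma^+(S))\ge j+1$. Since $d(S)=jQ+|S|\le(j+1)Q$, both (2b) and (2f) hold.

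Set $T=-1$ on the customer arcs at urgent customers, and $T=(-1)^{i+1}4i$ on the arc between $v_i$ and $v_{i+1}$. Then (2d) holds, and (2c) is tight at urgent customers. At $v_i$ with $1<i<h$, it reads $4\le4$ for odd $i$ and $-4\le-2$ for even $i$. At $v_1$ it reads $4\le4+H$, and at $v_h$ it reads $-4\le-2$.

Finally, the segments at $v_i$ form two paths, each with one urgent customer and at most one other free customer besides $v_i$. After delivering one unit to each of these, the paths have at least $2(Q-2)\ge Q+1$ units left for $v_i$. Depot arcs and out-and-back trips complete a solution that agrees with $x$ around $v_i$. □

Together with Proposition 4.5, this proves Theorem 3.3(b).

### 5.3. Any Number of Centers

The last construction uses the interaction of time and load. At each outlying customer, a light vehicle meets a heavy one. Capacity requires that most of the light vehicles go through a central customer, but the time windows let only the heavy ones do so. The conflict appears only when many outlying customers are examined together.

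**Proposition 5.3.** *Let $k\ge1$, $m\ge2$ and $D\ge0$ be integers, and let $\omega=3^D$. Then*
$$\rho(\mathcal F_{k,m})\ge1+\frac{2m\omega-k}{m\,(\omega+\lfloor k/m\rfloor)\,(2D+3)}. \tag{5}$$
*Each vector $x$ used to prove this is the arc flow of a solution when time windows are ignored, and also of a solution when capacities are ignored.*

*Proof.* **Step 1: the instance.** The locations, called *sites*, form a rooted tree. The root $o$ has $2m$ children, and every site at depth $1,\dots,D$ has three children. There are $M=2m\omega$ leaves, all at depth $D+1$. An *inner* site is one that is neither the root nor a leaf.

Let $r_o=1$, and let $r_w=3^{1-j}$ for a site $w$ at depth $j\ge1$. The edge between $v$ and its child $w$ has length $(r_v-r_w)/2$. Every leaf is joined to the depot by an edge of length $1/(2\omega)$. Costs are shortest-path distances in this graph. Each tree edge is a shortest path, and site $w$ has distance $r_w/2$ from the depot, in agreement with our earlier notation.

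For an integer $q\ge1$, put
$$\kappa=\lfloor k/m\rfloor,\qquad Q=q(\omega+\kappa)+4\omega+1,\qquad H=2.$$
Each inner site holds a regular customer of demand $Q$. The root holds a regular customer of demand
$$d_o=mQ-2M-qk=m+q\big(m(\omega+\kappa)-k\big)\ge m.$$
Each leaf holds a free customer $u$ of demand $2$, an urgent customer $a_u$ of demand $1$, and a regular customer $b_u$ of demand $q$. We identify a leaf with its free customer and every other site with its only customer.

Orient the tree from the top down, so that $o$ has $m$ entering and $m$ leaving arcs and every inner site has two of each. The vector $x$ uses each tree arc once. If the tree arc at a leaf $u$ leaves $u$, add
$$(0,a_u,u),\qquad(0,b_u,u),\qquad(u,n+1).$$
Otherwise add
$$(0,u),\qquad(u,a_u,n+1),\qquad(u,b_u,n+1).$$

Then $x$ satisfies (1), and no customer is visited more than $m$ times. The edges at $o$ have length zero. The three edges below an inner site $w$ have total length $r_w$, and the values $r_w$ sum to $2m$ at each positive depth. The depot arcs cost $3M/(2\omega)=3m$. Hence
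$$c(x)=m(2D+3).$$

**Step 2: membership in $\mathcal F_k$.** Pair the entering with the leaving tree arcs at every non-leaf site. The pairing at $o$ will be chosen below. This decomposes the tree arcs into leaf-to-leaf paths of length at most $1$, which we call *trunks*. At each leaf $u$, we complete the routes in one of three ways, following the directions of $x$.

- **(A)** The trunk is extended through $a_u$. A second route visits $b_u$ and $u$.
- **(B)** The trunk is extended through $b_u$. A second route visits $a_u$ and $u$.
- **(C)** The trunk joins $u$ directly to the depot. A second route visits $a_u$ and $u$, and $b_u$ receives an out-and-back trip.

Options A and B reproduce $x$ at this leaf. Option C changes only arcs among $u$, $b_u$ and the depot. If option A is never used, all routes are time-feasible.

Both visits to $u$ deliver one unit. The trunk therefore delivers $f(u)=2$, $q+1$ or $1$ units at this leaf under options A, B or C. For any site $w$, let $f(w)$ be the sum of $f(u)$ over the leaves in its subtree.

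At an inner site $w$, one trunk turns, using the arcs at two children $w_1$ and $w_2$. Let it deliver $Q-f(w_1)-f(w_2)$ to $w$, and let the other trunk deliver $f(w_1)+f(w_2)$. Both quantities are positive, since $f(w)\le\omega(q+1)<Q$. By induction from the leaves, the turning trunk carries exactly $Q$, and the other trunk delivers exactly $f(w)$ in the subtree of $w$.

A trunk through $o$ and its children $w,w'$ thus has $Q-f(w)-f(w')$ units to spare. Since $d_o\ge m$, the root can be served by positive integer deliveries provided that
$$f(w)+f(w')<Q\ \text{ for each of the } m\text{ pairs},\qquad f(o)\le2M+qk. \tag{6}$$

With option A everywhere, $f(w)+f(w')=4\omega$ and $f(o)=2M$, so (6) holds. Thus $x$ is a solution when time windows are ignored, which gives (2b) and (2f). With option B everywhere, $x$ is a solution when capacities are ignored, which gives (2c) and (2d).

Now let $|U|\le k$. Use option B at the leaves in $U$ and option C elsewhere. The resulting routes are time-feasible and agree with $x$ on all arcs incident to $N[U]$. Also, $f(o)\le M+qk$.

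Call a child of $o$ *crowded* if its subtree contains more than $\kappa$ leaves from $U$. Fewer than $m$ children are crowded, so the arcs at $o$ can be paired without putting two crowded children together. Every pair then satisfies
$$f(w)+f(w')\le2\omega+q(\omega+\kappa)<Q.$$
So (6) holds and $x$ is feasible around $U$. By Lemma 3.2, $x\in\mathcal F_{k,m}$.

**Step 3: the true optimum.** In any solution, the urgent customers lie on $M$ different routes. These cost at least $M/\omega=2m$ in total and serve no regular customer.

Expand each other route into a walk in the graph of Step 1, and split this walk into *excursions* at its visits to the depot. The sites of an excursion form a subtree. If its top site is $w$, the excursion costs at least $r_w$. Let $\nu_w$ be the number of excursions with top site $w$.

Put $\beta_o=m$, $\beta_w=1$ for inner sites, and $\beta_u=0$ for leaves. Define the integers $y_w=\nu_w-\beta_w$. Since $\sum_w\beta_wr_w=m+2mD$, an optimal solution gives
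$$\mathrm{OPT}\ge c(x)+\sum_wy_wr_w. \tag{7}$$

Call a set of sites *closed* if it contains $o$ and all ancestors of its members. A closed set $S$ with $\lambda$ leaves holds regular demand $Q\beta(S)+q(\lambda-k)-2M$. Every excursion that meets $S$ has its top site in $S$ and delivers at most $Q$. Therefore
$$y(S)\ge\frac{q(\lambda-k)-2M}{Q}. \tag{8}$$

Among the closed sets minimizing $y(S)$, choose a largest one, $S^*$, and let it have $\lambda$ leaves. Let $W$ be the set of sites outside $S^*$ whose parent lies in $S^*$. Write $\Lambda_w$ for the subtree of $w$. For $w\in W$, this subtree has $\omega r_w$ leaves, so
$$\sum_{w\in W}r_w=\frac{M-\lambda}{\omega}.$$

For $0<\theta\le1$, the set $S_\theta=\{w:r_w\ge\theta\}$ is closed. Hence $S_\theta\cap S^*$ is closed, and $y(S_\theta\cap S^*)\ge y(S^*)$. If $w\in W$ and $r_w\ge\theta$, then $S^*\cup(S_\theta\cap\Lambda_w)$ is closed and larger than $S^*$. The choice of $S^*$ and the integrality of $y$ give $y(S_\theta\cap\Lambda_w)\ge1$. If $r_w<\theta$, this intersection is empty. Thus
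$$y(S_\theta)\ge y(S^*)+|\{w\in W:r_w\ge\theta\}|.$$
Integrating, and using (8) and $1/\omega\ge q/Q$, we obtain
$$\sum_wy_wr_w=\int_0^1y(S_\theta)\,d\theta\ \ge\ y(S^*)+\frac{M-\lambda}{\omega}\ \ge\ \frac{q(M-k)-2M}{Q}.$$
As $q\to\infty$, the last expression tends to $(M-k)/(\omega+\kappa)$. Together with (7), this proves (5). □

*Proof of Theorem 3.3(c) and (d).* Take $D=0$ and $m>k$. The instance has $n=6m+1$ customers, and the bound (5) becomes
$$\frac53-\frac{k}{3m}=\frac53-\frac{2k}{n-1}. \tag{9}$$
Letting $m\to\infty$ gives $\rho(\mathcal F_k)\ge5/3$. Proposition 4.5 and the inclusion $\mathcal F_k\subseteq\mathcal F_3$ for $k\ge3$ give the upper bounds in (c).

For (d), let $\eta=k/\Delta$, $m=\Delta$ and $D=\lceil\log_3(\eta\ln\eta)\rceil$. As $\eta\to\infty$, we have $\eta/\omega\to0$, and (5) yields
$$\rho(\mathcal F_{k,\Delta})-1\ \ge\ \frac{2\omega-\eta}{(\omega+\eta)(2D+3)}=\frac{1-o(1)}{\log_3\eta}.$$
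Proposition 4.6 gives $\rho(\mathcal F_{k,\Delta})-1\le1/\log_3\eta$. □

By (9), the lower bound tends to $5/3$ even if $k$ grows with $n$, as long as $k=o(n)$.

### 5.4. Further Valid Inequalities

The last sentence of Proposition 5.3 shows that treating each resource perfectly, but separately, does not help.

**Corollary 5.4.** *For $k\ge3$, the ratio of $\mathcal F_k$ remains $5/3$ after adding all arc-flow inequalities that are valid for the instance without time windows or for the instance without capacities.*

One could also replace (2g) by the path cuts of all orders (Kohl *et al.*, 1999). These require $x(\Gamma^+(S))$ to be at least the minimum number of vehicles that can serve $S$.

**Proposition 5.5.** *If asymmetric costs unrelated to travel times are allowed, the lower bounds in Theorem 3.3(a)–(c) remain valid after adding all path cuts.*

*Proof.* We modify the instances of Propositions 5.1 and 5.2, and those of Proposition 5.3 with $D=0$. Set all travel and service times to zero. One vehicle can then visit any set of customers in time, so every path cut reduces to (2b).

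In Proposition 5.1, give an urgent $a_i$ the window $[-i,-i]$. Use $T=-i$ on both arcs at every $a_i$, and $T_{v_{i-1}v_i}=i$. In the other two instances, give the window $[2,2]$ to the urgent customers that follow the depot in $x$, and use $T=2$ on their outgoing arcs. Constraints (2c) and (2d) still hold, and the routes that showed feasibility around $U$ remain time-feasible.

Set $c_{0j}=1$ and $c_{i,n+1}=0$. For customers $i$ and $j$, set $c_{ij}=0$ if $j$ is reachable from $i$ in the support of $x$, and $c_{ij}=1$ otherwise. The triangle inequality holds and $c(x)$ is unchanged.

The cost of a route is now its number of maximal runs of customers joined by zero-cost arcs. Each run follows the reachability order. With the new windows, a run containing an urgent customer therefore contains no other urgent or regular customer. Hence $\mathrm{OPT}$ is at least the number of urgent customers plus the total regular demand divided by $Q$. In all three cases, this is the bound obtained before. □

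## 6. Conclusions

Under the triangle inequality and with an unlimited fleet, the largest worst-case improvement of the relaxation comes from the forest constraints (1). They are ordinary subtour elimination constraints, yet they reduce the ratio from $\Theta(n)$ to $2$. The repair in Lemma 4.3 uses only arcs of $x$ and depot arcs, which is the extended arc set on which Bianchessi and Irnich check feasibility. For every $x\in\mathcal F$, that network therefore contains a feasible solution of cost at most $2c(x)$.

Extending path matching to three centers lowers the ratio to $5/3$, and no larger fixed number of centers lowers it further. Even for forest solutions with at most two visits per customer, a ratio of $1+\varepsilon$ requires $3^{(1+o(1))/\varepsilon}$ centers.

We have not determined $\rho(\mathcal F_2)$, which lies between $5/3$ and $7/4$, or the leading constant of the linear ratio, which lies between $1/4$ and $1$. Our results concern the worst case, and the effect of the forest constraints on benchmark instances was not tested.

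## References

Archetti, C., Savelsbergh, M. W. P., and Speranza, M. G. (2006). Worst-case analysis for split delivery vehicle routing problems. *Transportation Science*, **40**, 226–234.

Archetti, C., Bianchessi, N., and Speranza, M. G. (2014). Branch-and-cut algorithms for the split delivery vehicle routing problem. *European Journal of Operational Research*, **238**, 685–698.

Ascheuer, N., Fischetti, M., and Grötschel, M. (2000). A polyhedral study of the asymmetric traveling salesman problem with time windows. *Networks*, **36**, 69–79.

Baker, B. S. (1994). Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM*, **41**, 153–180.

Balster, I., Bulhões, T., Munari, P., Pessoa, A. A., and Sadykov, R. (2023). A new family of route formulations for split delivery vehicle routing problems. *Transportation Science*. DOI: 10.1287/trsc.2022.0085.

Belenguer, J. M., Martinez, M. C., and Mota, E. (2000). A lower bound for the split delivery vehicle routing problem. *Operations Research*, **48**, 801–810.

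Bianchessi, N. and Irnich, S. (2019). Branch-and-cut for the split delivery vehicle routing problem with time windows. *Transportation Science*. DOI: 10.1287/trsc.2018.0825. The model analyzed here is that of Discussion Paper 1620, Johannes Gutenberg University Mainz, 2016.

Desaulniers, G. (2010). Branch-and-price-and-cut for the split-delivery vehicle routing problem with time windows. *Operations Research*, **58**, 179–192.

Dror, M. and Trudeau, P. (1990). Split delivery routing. *Naval Research Logistics*, **37**, 383–402.

Dvořák, Z. and Sereni, J.-S. (2020). On fractional fragility rates of graph classes. *Electronic Journal of Combinatorics*, **27**(4). arXiv:1907.12634.

Gamst, M., Lusby, R. M., and Ropke, S. (2024). Exact and heuristic methods for the split delivery vehicle routing problem. *Transportation Science*. DOI: 10.1287/trsc.2022.0353.

Gouveia, L., Leitner, M., and Ruthmair, M. (2023). Multi-depot routing with split deliveries: Models and a branch-and-cut algorithm. *Transportation Science*. DOI: 10.1287/trsc.2022.1179.

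Kohl, N., Desrosiers, J., Madsen, O. B. G., Solomon, M. M., and Soumis, F. (1999). 2-path cuts for the vehicle routing problem with time windows. *Transportation Science*, **33**, 101–116.

Munari, P. and Savelsbergh, M. (2022). Compact formulations for split delivery routing problems. *Transportation Science*, **56**, 1022–1043.

Ozbaygin, G., Karasan, O., and Yaman, H. (2018). New exact solution approaches for the split delivery vehicle routing problem. *EURO Journal on Computational Optimization*, **6**, 85–115.
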